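# A SHORT PROOF OF THE ORACLE PROPERTY IN TWO-STEP SINGLE-INDEX QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhu, Huang and Li (2012) estimate a conditional quantile in a heteroscedastic single-index model by a linear quantile regression followed by a local linear fit. Their main asymptotic theorem says that, under the linearity condition and regularity conditions, the fit has the same asymptotic bias and variance as with a known index. We give a short proof that needs no estimate uniform in the index. A small shift of the responses and a change of variables reduce the problem to a nonrandom index, where means and variances suffice. The result holds in fixed dimension, at an interior point, when the population slope is nonzero and ties among minimizers are broken lexicographically. It covers every nonrandom bandwidth with $h\to0$ and $nh\to\infty$. The normal limit is centered at a nonrandom bias, which may be replaced by its leading term when $nh^5$ is bounded. An example shows that this replacement can fail otherwise.

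*Key words and phrases:* Convexity, Hellinger distance, linearity condition, local linear regression, quantile regression, regression equivariance, single-index model.

## 1. Introduction

The regression quantiles of Koenker and Bassett (1978) can recover the direction of an index even when the regression is not linear. Li and Duan (1989) explained this effect for general convex losses. Once the index is known, the conditional quantile is a function of one variable, and the local linear theory of Fan, Hu and Truong (1994) and Yu and Jones (1998) applies. Zhu, Huang and Li (2012), hereafter ZHL, combined the two steps in the model

$$Y=G(\mathbf x^{\mathrm T}\beta_0)+\sigma(\mathbf x^{\mathrm T}\beta_0)\varepsilon, \tag{1.1}$$

where $\mathbf x\in\mathbb R^p$, the error $\varepsilon$ is independent of $\mathbf x$, and $G$ and $\sigma$ are unknown. Their Theorems 1 and 2 concern the first step. Both lead to their Theorem 3, the oracle property, which we take as the main theorem: estimating the index changes neither the asymptotic bias nor the asymptotic variance of the second step.

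The difficulty is that the same responses select the smoothing window and are then smoothed. ZHL bound the effect of the estimated index on the local criterion by $O_p(n^{-1/2})$, in their display (A.3). However, their criterion varies only by order $n^{-1}$ when the fitted value moves by $(nh)^{-1/2}$ from the minimizer, so this bound does not locate the minimizer accurately enough.

Other treatments of estimated indices use stronger tools or narrower bandwidth ranges. Kong and Xia (2008), for an iterative estimator, use the uniform Bahadur representation of Kong, Linton and Xia (2010) and assume $nh^4\to\infty$. In mean regression, Mammen, Rothe and Schienle (2012) use empirical process conditions and a first-step error smaller than the bandwidth. Forzani, Rodriguez and Sued (2023) use a twice differentiable kernel and, for a single index, assume $nh^2\to\infty$.

Our proof has two parts, both under the conditions in Appendix A.1.

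(a) At a nonrandom index within order $n^{-1/2}$ of the target, the local linear estimator has the oracle limit whenever $h\to0$ and $nh\to\infty$. This is a mean and variance calculation in the manner of Fan, Hu and Truong (1994).

(b) If a statistic of the responses in the window has the same conditional limit at all such indices, then it has that limit at the linear quantile regression estimate. This follows by shifting responses outside the window and changing variables in an integral.

Part (b) removes the need to compare the two local criteria. The only result quoted beyond textbook probability is the convexity lemma of Pollard (1991). No chaining, exponential inequality or uniform Bahadur representation is used.

Passing from nonrandom local parameters to an estimator goes back to Le Cam's discretization device. The closest work in spirit is Andreou and Werker (2012), who use Le Cam's third lemma to treat statistics that are not smooth in an estimated parameter. The equivariance and piecewise linearity that we use are those of Koenker and Bassett (1978), and Boos (1985) used equivariance to obtain local limit theorems. To our knowledge the change of variables in (b) is new. It requires neither rounding of the estimator nor finite Fisher information.

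Section 2 states the three theorems. Section 3 gives the example on centering, and Section 4 discusses the scope of the method. The Appendix contains the conditions and all proofs.

## 2. The Two-Step Estimation Procedure

Throughout, $p$ and $\tau\in(0,1)$ are fixed, $(\mathbf x_i,Y_i)$, $i=1,\ldots,n$, is a random sample from (1.1), and $\mathcal X=(\mathbf x_1,\ldots,\mathbf x_n)$. Put $\psi(r)=\tau-\mathbf 1(r<0)$ and $\rho(r)=r\psi(r)$. If a sample criterion has several minimizers, we take the lexicographically least. If there is no least one, the estimator is set to zero.

### 2.1. Estimation of $\beta_0$

Write $\mathbf w=(1,\mathbf x^{\mathrm T})^{\mathrm T}$, $\theta=(u,\beta^{\mathrm T})^{\mathrm T}$ and $\mathcal L(u,\beta)=E\{\rho(Y-\mathbf w^{\mathrm T}\theta)-\rho(Y)\}$. Let

$$\theta_\tau=\operatorname*{argmin}_{\theta}\mathcal L(u,\beta),\qquad \hat\theta_\tau=\operatorname*{argmin}_{\theta}\sum_{i=1}^n\rho(Y_i-\mathbf w_i^{\mathrm T}\theta), \tag{2.1}$$

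with slopes $\beta_\tau$ and $\hat\beta_\tau$. As in ZHL, this definition presumes that $\mathcal L$ has a unique minimizer.

**Theorem 1.** *Suppose that $\Sigma=\operatorname{Var}(\mathbf x)$ is finite and that the linearity condition*

$$E(\mathbf x\mid\mathbf x^{\mathrm T}\beta_0)=\Sigma\beta_0(\beta_0^{\mathrm T}\Sigma\beta_0)^{-1}\mathbf x^{\mathrm T}\beta_0 \tag{2.2}$$

*holds. Then $\beta_\tau=\kappa\beta_0$ for some scalar $\kappa$.*

Let $e=Y-\mathbf w^{\mathrm T}\theta_\tau$, let $f^*(\cdot\mid\mathbf x)$ be its conditional density, and put

$$\Lambda=E\{f^*(0\mid\mathbf x)\mathbf w\mathbf w^{\mathrm T}\},\qquad V=E\{\psi(e)^2\mathbf w\mathbf w^{\mathrm T}\}.$$

**Theorem 2.** *Under conditions* (iii) *and* (v) *of Appendix* A.1, *$n^{1/2}(\hat\theta_\tau-\theta_\tau)$ converges in distribution to $N(0,\Lambda^{-1}V\Lambda^{-1})$.*

These two results are known, and we prove them to keep the argument self-contained. The covariance is the sandwich of Angrist, Chernozhukov and Fernández-Val (2006). It differs from the formula printed in ZHL by retaining the intercept and the factor $\psi(e)^2$, whose conditional mean need not be $\tau(1-\tau)$ under misspecification.

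### 2.2. Estimation of the conditional quantile function

Fix a point $\mathbf x_0$, and put $Z=\mathbf x^{\mathrm T}\beta_\tau$, $z=\mathbf x_0^{\mathrm T}\beta_\tau$ and $\hat z=\mathbf x_0^{\mathrm T}\hat\beta_\tau$. Let $\xi$ be the $\tau$-th quantile of $\varepsilon$. When $\kappa\ne0$, the $\tau$-th conditional quantile of $Y$ is

$$G_\tau(Z)=G(Z/\kappa)+\sigma(Z/\kappa)\xi .$$

For $b\in\mathbb R^p$, let $\hat a(b)$ be the value at zero of the affine function $\ell$ that minimizes

$$\sum_{i=1}^nK(U_i)\,\rho\{Y_i-\ell(U_i)\},\qquad U_i=(\mathbf x_i-\mathbf x_0)^{\mathrm T}b/h. \tag{2.3}$$

The estimator of ZHL is $\hat G_\tau(\hat z)=\hat a(\hat\beta_\tau)$, and the oracle estimator is $\hat a(\beta_\tau)$. Let $f$ be the density of $Z$, and put

$$q=\frac{f_\varepsilon(\xi)}{\sigma(\mathbf x_0^{\mathrm T}\beta_0)},\quad \mu_j=\int u^jK(u)\,du,\quad \nu_0=\int K^2(u)\,du,\quad \Delta=\frac{\tau(1-\tau)\nu_0}{f(z)q^2}.$$

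**Theorem 3.** *Assume* (2.2) *and conditions* (i)–(v) *of Appendix* A.1. *Let $h$ be nonrandom, with $h\to0$ and $nh\to\infty$. Then there is a nonrandom*

$$B_h=\tfrac12\mu_2G_\tau''(z)h^2+o(h^2)$$

*such that, for every $y\in\mathbb R$,*

$$P\Big[(nh)^{1/2}\{\hat G_\tau(\hat z)-G_\tau(z)-B_h\}\le y\ \Big|\ \mathcal X\Big]\longrightarrow\Phi(y/\Delta^{1/2}) \tag{2.4}$$

*in probability, where $\Phi$ is the standard normal distribution function. The oracle estimator satisfies* (2.4) *with the same $B_h$ and $\Delta$. If $nh^5=O(1)$, then $B_h$ may be replaced by $\mu_2G_\tau''(z)h^2/2$.*

Thus the asymptotic conditional bias is $\mu_2G_\tau''(z)h^2/2+o(h^2)$ and the asymptotic conditional variance is $\Delta/(nh)$, over the whole bandwidth range stated by ZHL. As in their proof, these terms mean the center and variance of the normal approximation. Taking expectations in (2.4) gives unconditional asymptotic normality. ZHL omit the $o(h^2)$ term from the centering without restricting $h$, and Section 3 shows that this is not valid in general.

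The idea of the proof is as follows. Adding $n^{-1/2}\mathbf w_i^{\mathrm T}\gamma$ to each $Y_i$ moves $\hat\theta_\tau$ by exactly $n^{-1/2}\gamma$. If $\gamma$ is small and the error density is smooth, the law of the data barely changes. An average over $\gamma$ then becomes an integral over nonrandom values of the index. In the proof we shift only responses that lie outside the window and whose errors come from a smooth component of $f_\varepsilon$. The local fit at a given index is then unchanged, and $f_\varepsilon$ need not be differentiable.

## 3. An Example

Take $p=1$, $\beta_0=1$, $\mathbf x$ uniform on $[-1/2,1/2]$, $\mathbf x_0=0$ and $\tau=1/2$. Let $G(y)=y+y^4$, $\sigma=1$ and $\varepsilon\sim N(0,1)$. Since $G$ is strictly increasing on the support, $E[\mathbf x\,\Phi\{u-G(\mathbf x)\}]<0$ for every $u$. The first-order condition for $\mathcal L$ therefore excludes $\kappa=0$, and all assumptions of Theorem 3 hold.

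Here $G_\tau(y)=y/\kappa+y^4/\kappa^4$, so $G_\tau''(0)=0$. The bias calculation in Lemma 2 below, with $h^4$ in place of $h^2$ and $h^{-9}$ in place of $h^{-5}$, gives $B_h=\mu_4h^4/\kappa^4+o(h^4)$. For $h=n^{-1/10}$, the quantity $(nh)^{1/2}B_h$ is of exact order $n^{1/20}$. By (2.4), the statistic centered only at the $h^2$ term tends to infinity in probability.

## 4. Discussion

Lemma 3 below uses nothing about the second step except that it ignores responses outside the window. It therefore applies to other local smoothers whose conditional limit is known at nonrandom indices. It allows $h$ to be smaller than the error $n^{-1/2}$ of the index, because the estimated window is never compared with the oracle window.

For the same reason, the conclusion is equality of limit laws. We do not claim that the two estimators differ by $o_p\{(nh)^{-1/2}\}$, or that their exact moments converge. The proof uses the form of (2.1), so it does not cover an arbitrary root-$n$ consistent first step. Growing $p$ and data-driven bandwidths are also outside its scope.

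## Appendix: Technical Conditions and Proofs

### A.1. Technical conditions

(i) $G_\tau$ is twice continuously differentiable near $z$.

(ii) For $b$ near $\beta_\tau$, $\mathbf x^{\mathrm T}b$ has a density $f_b$, and $f_b(y)\to f(z)>0$ as $(b,y)\to(\beta_\tau,z)$.

(iii) The function $\sigma$ is positive, and is continuous at $\mathbf x_0^{\mathrm T}\beta_0$. The error has a density $f_\varepsilon$ that is continuous and positive at $\xi$. There is a constant $C$ such that, for almost every $\mathbf x$, $f^*(\cdot\mid\mathbf x)$ is continuous at $0$ and bounded by $C$ on $[-1/C,1/C]$.

(iv) $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$.

(v) $E|\mathbf x|^2<\infty$, and $\Lambda$ is invertible.

This list makes explicit some assumptions that ZHL leave implicit. Conditions (i) and (iv) follow from theirs. Condition (ii) is the local form of their requirement that the index densities be positive and uniformly continuous, with the uniformity understood to cover $b$. It entails that $\kappa\neq0$ and that $z$ is an interior point, as their bias and variance formulas presuppose.

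Condition (iii) replaces their continuity and domination condition. It records what is needed for the expansions of conditional distribution functions in their proofs of Theorems 2 and 3. Its last requirement is automatic if $f_\varepsilon$, $G$ and $\sigma>0$ are continuous and the index is bounded. That requirement also holds if $f_\varepsilon$ is bounded and continuous and $\inf\sigma>0$.

Condition (v) is the hypothesis of their Theorem 2, on which their proof of Theorem 3 relies. They omit the intercept from $\Lambda$, which makes no difference to invertibility under (2.2) and (ii). Indeed, suppose that their matrix is invertible and that $a+\mathbf x^{\mathrm T}b=0$ on the event $\{f^*(0\mid\mathbf x)>0\}$. This event has positive probability and is determined by $Z$. Conditioning on $Z$ gives $a+cZ=0$ there for a constant $c$. Since $Z$ has a density, $a=0$, and hence $b=0$.

### A.2. Proof of Theorem 1

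This is the argument of Li and Duan (1989) and ZHL, with a supporting line in place of Jensen's inequality. Given $(u,\beta)$, put

$$\kappa=\beta^{\mathrm T}\Sigma\beta_0/(\beta_0^{\mathrm T}\Sigma\beta_0),\qquad R=Y-u-\kappa\mathbf x^{\mathrm T}\beta_0,\qquad W=\mathbf x^{\mathrm T}(\beta-\kappa\beta_0).$$

The variable $R$ is a function of $(\mathbf x^{\mathrm T}\beta_0,\varepsilon)$, and $W$ has mean zero given this pair. Taking expectations in $\rho(R-W)-\rho(R)\ge-\psi(R)W$ gives $\mathcal L(u,\beta)\ge\mathcal L(u,\kappa\beta_0)$. Apply this at the minimizer. ∎

### A.3. Proof of Theorem 2

Below, $\nabla$ denotes a subgradient. For sums of check losses it is computed with $\rho'=\psi$. We quote the following result.

**Convexity Lemma** (Pollard (1991)). *If random convex functions on $\mathbb R^d$ converge in probability at every point to a finite nonrandom function, then the convergence is uniform in probability on each compact set.*

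We use its standard consequence for minimizers (Hjort and Pollard (1993)) in gradient form.

**Lemma 1.** *Let $Q_n$ be random convex functions on $\mathbb R^d$ with $\nabla Q_n(\alpha)=M\alpha-S_n+o_p(1)$ for each $\alpha$, where $M$ is a fixed symmetric positive definite matrix and $S_n=O_p(1)$. Then the set of minimizers is nonempty and compact with probability tending to one, and it lies within $o_p(1)$ of $M^{-1}S_n$.*

*Proof.* We have $Q_n(\alpha)-Q_n(0)=\int_0^1\alpha^{\mathrm T}\nabla Q_n(s\alpha)\,ds$. The integrand is monotone, so the integral lies between its left and right Riemann sums. Hence $Q_n(\alpha)-Q_n(0)+S_n^{\mathrm T}\alpha\to\alpha^{\mathrm T}M\alpha/2$ in probability, and the convexity lemma makes this uniform on compact sets. With probability tending to one, $Q_n$ is therefore larger on a sphere of any fixed radius about $M^{-1}S_n$ than at its center. By convexity all minimizers lie inside that sphere. ∎

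For later use, attach marks $I_i\in\{0,1\}$ to the observations, so that the marked sample is i.i.d. Suppose that $P(I=1,\,e\in dy\mid\mathbf x)=f_I(y\mid\mathbf x)\,dy$, where $f_I\le f^*$ is continuous at $y=0$. For $t\in\mathbb R^{p+1}$ put

$$L_1(t)=\sum_{i=1}^nI_i\,\rho(e_i-n^{-1/2}\mathbf w_i^{\mathrm T}t),\qquad \Lambda_I=E\{f_I(0\mid\mathbf x)\mathbf w\mathbf w^{\mathrm T}\}.$$

For each fixed $t$,

$$\nabla L_1(t)-\nabla L_1(0)=n^{-1/2}\sum_{i=1}^nI_i\mathbf w_i\{\mathbf 1(e_i<n^{-1/2}\mathbf w_i^{\mathrm T}t)-\mathbf 1(e_i<0)\}=\Lambda_It+o_p(1). \tag{A.1}$$

Indeed, the mean tends to $\Lambda_It$ by dominated convergence, with bound $C|\mathbf w|^2|t|$ from (iii). The total variance is at most $E\{|\mathbf w|^2\mathbf 1(|e|\le n^{-1/2}|\mathbf w^{\mathrm T}t|)\}$, which tends to zero.

The first-order condition for $\theta_\tau$ is $E\{\mathbf w\psi(e)\}=0$. Therefore

$$\Psi_n=n^{-1/2}\sum_{i=1}^n\mathbf w_i\psi(e_i)$$

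converges in distribution to $N(0,V)$. Taking all $I_i=1$ in (A.1) and applying Lemma 1 gives $n^{1/2}(\hat\theta_\tau-\theta_\tau)=\Lambda^{-1}\Psi_n+o_p(1)$. ∎

### A.4. Proof of Theorem 3

The assumptions of Theorem 3 are in force throughout this section.

**Lemma 2** (nonrandom index). *There is a nonrandom $B_h=\mu_2G_\tau''(z)h^2/2+o(h^2)$ such that, for each fixed $s\in\mathbb R^p$,* (2.4) *holds with $\hat a(\beta_\tau+n^{-1/2}s)$ in place of $\hat G_\tau(\hat z)$.*

*Proof.* Put $v(u)=(1,u)^{\mathrm T}$, $k(u)=K(u)v(u)$ and $M=f(z)q\operatorname{diag}(1,\mu_2)$. Let $\eta=Y-G_\tau(Z)$ and $H(\delta,Z)=P(\eta<\delta\mid\mathbf x)-\tau$. Then $H(0,\cdot)=0$ and, by (iii),

$$H(\delta,y)-H(\delta',y)=\{q+o(1)\}(\delta-\delta')\quad\text{as }(\delta,\delta',y)\to(0,0,z). \tag{A.2}$$

*The bias.* Let $U^0=(Z-z)/h$. Consider the population criterion

$$h^{-5}E\big[K(U^0)\{\rho(Y-\ell(U^0))-\rho(Y)\}\big],\qquad \ell(u)=G_\tau(z)+G_\tau'(z)hu+h^2\alpha^{\mathrm T}v(u).$$

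By (A.2) and Taylor's formula, its gradient in $\alpha$ is

$$h^{-2}\int k(u)\,H\{\ell(u)-G_\tau(z+hu),\,z+hu\}\,f(z+hu)\,du\ \longrightarrow\ M\big\{\alpha-(\tfrac12\mu_2G_\tau''(z),0)^{\mathrm T}\big\}.$$

By Lemma 1, for small $h$ it has a minimizer of the form

$$\ell_h(u)=G_\tau(z)+B_h+\{G_\tau'(z)h+o(h^2)\}u, \tag{A.3}$$

with $B_h$ as claimed. The first-order condition is

$$E\big[k(U^0)\,H\{\ell_h(U^0)-G_\tau(Z),Z\}\big]=0. \tag{A.4}$$

*The fluctuation.* At $b=\beta_\tau+n^{-1/2}s$ we have $U_i=U_i^0+R_i/h$, where $R_i=n^{-1/2}(\mathbf x_i-\mathbf x_0)^{\mathrm T}s$. The finite second moment of $\mathbf x$ gives $\max_i|R_i|=o_p(1)$. By (ii) and Chebyshev's inequality, for bounded measurable $g$ vanishing outside $[-1,1]$,

$$(nh)^{-1}\sum_ig(U_i)=f(z)\int g(u)\,du+o_p(1). \tag{A.5}$$

Put $d_i=\ell_h(U_i)-G_\tau(Z_i)$ and $d_i^0=\ell_h(U_i^0)-G_\tau(Z_i)$. Let $E_i$ be the event that $|U_i|\le1$ or $|U_i^0|\le1$, so that $P(E_i)=O(h)$. On $E_i$ we have $|Z_i-z|\le h+|R_i|$. With probability tending to one, (A.3), (i) and (iv) therefore give, uniformly over the $i$ for which $E_i$ occurs,

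$$d_i^0=O(h^2+|R_i|),\qquad d_i-d_i^0=O(|R_i|),\qquad k(U_i)-k(U_i^0)=O\{\min(1,|R_i|/h)\}.$$

Together with (A.2), these bounds yield

$$\frac{\sum_ik(U_i)H(d_i,Z_i)}{(nh)^{1/2}}=\frac{\sum_ik(U_i^0)H(d_i^0,Z_i)}{(nh)^{1/2}}+O\bigg(\frac{\sum_i|R_i|\mathbf 1_{E_i}}{(nh)^{1/2}}\bigg)=o_p(1). \tag{A.6}$$

For the last equality, the first term has mean zero by (A.4) and variance $O(h^4)$. By the Cauchy–Schwarz inequality, the ratio in the second term has mean at most

$$\{P(E_1)/h\}^{1/2}\,\big[E\{|(\mathbf x_1-\mathbf x_0)^{\mathrm T}s|^2\mathbf 1_{E_1}\}\big]^{1/2}\longrightarrow0 .$$

Now write $\ell=\ell_h+(nh)^{-1/2}\alpha^{\mathrm T}v$ in (2.3), and put $\delta_i=d_i+(nh)^{-1/2}\alpha^{\mathrm T}v(U_i)$. The gradient of (2.3) in $\alpha$ is $T_n-S_n$, where

$$S_n=(nh)^{-1/2}\sum_ik(U_i)\psi(\eta_i),\qquad T_n=(nh)^{-1/2}\sum_ik(U_i)\{\mathbf 1(\eta_i<\delta_i)-\mathbf 1(\eta_i<0)\}.$$

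By (A.2), (A.5) and (A.6), $E(T_n\mid\mathcal X)=M\alpha+o_p(1)$. The total conditional variance of $T_n$ is at most $(nh)^{-1}\sum_i|k(U_i)|^2|H(\delta_i,Z_i)|=o_p(1)$.

The $\psi(\eta_i)=\psi(\varepsilon_i-\xi)$ are bounded, i.i.d. and independent of $\mathcal X$, with mean zero and variance $\tau(1-\tau)$. Hence $S_n=O_p(1)$, and Lemma 1 gives

$$(nh)^{1/2}\{\hat a(b)-G_\tau(z)-B_h\}=\frac{\sum_iK(U_i)\psi(\eta_i)}{f(z)\,q\,(nh)^{1/2}}+o_p(1).$$

The weights $(nh)^{-1/2}K(U_i)$ tend to zero uniformly, and their squares sum to $f(z)\nu_0+o_p(1)$. Lindeberg's theorem, applied conditionally on $\mathcal X$, completes the proof. ∎

Call $J(b)=\{i:|(\mathbf x_i-\mathbf x_0)^{\mathrm T}b|\le h\}$ the window at $b$.

**Lemma 3** (estimated index). *Let $\varphi_n(b)\in[0,1]$ be a jointly measurable function of $b$, $\mathcal X$ and the responses $Y_i$, $i\in J(b)$. Suppose that there is a constant $c$ such that, for each fixed $s$,*

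$$E\{\varphi_n(\beta_\tau+n^{-1/2}s)\mid\mathcal X\}=c+o_p(1).$$

*Then $E\{\varphi_n(\hat\beta_\tau)\mid\mathcal X\}=c+o_p(1)$.*

*Proof.* Use the coordinates $\theta=\theta_\tau+n^{-1/2}t$, and let $b_t$ be the slope of this $\theta$.

*Step 1: shift some of the responses.* For an integer $m$, put

$$r_m(y)=\inf_{y'}\{f_\varepsilon^{1/2}(y')\mathbf 1(|y'|\le m)+m|y-y'|\}.$$

This function is Lipschitz and has compact support. Moreover $r_m^2\le f_\varepsilon$, and $r_m^2\to f_\varepsilon$ at every continuity point of $f_\varepsilon$. If

$$|\mathbf w_i|\le m,\qquad \sigma(\mathbf x_i^{\mathrm T}\beta_0)\ge1/m,\qquad |Z_i-z|\ge1/m,$$

mark observation $i$ with probability $r_m^2(\varepsilon_i)/f_\varepsilon(\varepsilon_i)$, independently over $i$. Otherwise leave it unmarked.

These marks satisfy the assumptions of (A.1). Write $\Lambda_m$ for the corresponding $\Lambda_I$. Since $P(Z=z)=0$, condition (iii) and dominated convergence give $\Lambda_m\to\Lambda$. Fix $m$ so large that $\Lambda_m$ is invertible.

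Add $n^{-1/2}\mathbf w_i^{\mathrm T}\gamma$ to every marked response. Given $\mathcal X$, the marks and the unmarked responses, the marked errors are i.i.d. with density $r_m^2/\|r_m\|_2^2$, and each is shifted by at most $m^2|\gamma|n^{-1/2}$. We have $\|r_m(\cdot-a)-r_m\|_2\le|a|\,\|r_m'\|_2$, and squared Hellinger distance is subadditive over products. The conditional law of the data therefore changes in total variation by at most $C_m|\gamma|$, where $C_m=m^2\|r_m'\|_2/\|r_m\|_2$.

Let $F(\gamma)$ be the value of $\varphi_n(\hat\beta_\tau)$ computed from the shifted data. For a continuous probability density $\pi$ supported in $\{|\gamma|\le\delta\}$, it follows that

$$E\{\varphi_n(\hat\beta_\tau)\mid\mathcal X\}\ge E\Big\{\int F(\gamma)\pi(\gamma)\,d\gamma\ \Big|\ \mathcal X\Big\}-C_m\delta. \tag{A.7}$$

*Step 2: change variables.* Hold the data and marks fixed. The shifted criterion in (2.1) is $L_1(t-\gamma)+L_0(t)$, where $L_0$ is the analogue of $L_1$ for the unmarked observations. Apart from finitely many hyperplanes, $\mathbb R^{p+1}$ is a finite disjoint union of open cells on each of which $L_0$ is affine.

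For $t$ in a cell, let $\alpha(t)$ be the lexicographically least minimizer of

$$\alpha\longmapsto L_1(\alpha)+\alpha^{\mathrm T}\nabla L_0(t), \tag{A.8}$$

and put $\gamma(t)=t-\alpha(t)$. Discard the cells where $\alpha(t)$ does not exist, and set $\pi\{\gamma(t)\}=0$ off the remaining cells.

Near $t$, the criterion shifted by $\gamma(t)$ agrees up to a constant with the translate of (A.8) by $\gamma(t)$. Being the lexicographically least minimizer of a convex function is a local property, as one sees by restricting to line segments. Hence *the shift $\gamma(t)$ makes the first-step estimate exactly $t$*. In particular, $t\mapsto\gamma(t)$ is injective. It is a translation on each cell, because $\nabla L_0$ is constant there, so it preserves Lebesgue measure.

Fix $N$. For large $n$ and all $|t|\le N$, no marked observation lies in $J(b_t)$, because a marked observation satisfies

$$|(\mathbf x_i-\mathbf x_0)^{\mathrm T}b_t|\ge1/m-(m+|\mathbf x_0|)Nn^{-1/2}>h .$$

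Thus $F\{\gamma(t)\}=\varphi_n(b_t)$, computed from the original data. Since $F\ge0$,

$$\int F(\gamma)\pi(\gamma)\,d\gamma\ \ge\ \int_{|t|\le N}\varphi_n(b_t)\,\pi\{\gamma(t)\}\,dt. \tag{A.9}$$

*Step 3: take the limit at fixed $t$.* A fixed $t$ almost surely avoids the hyperplanes. By (A.1), applied to the marked observations and to the full sample, the gradient of (A.8) is $\Lambda_m\alpha+(\Lambda-\Lambda_m)t-\Psi_n+o_p(1)$. Lemma 1 and the uniform continuity of $\pi$ give

$$\pi\{\gamma(t)\}=\pi_n(t)+o_p(1),\qquad \pi_n(t)=\pi\{\Lambda_m^{-1}(\Lambda t-\Psi_n)\}.$$

Replace the terms of $\Psi_n$ with $i\in J(b_t)$ by their conditional means given $\mathcal X$. The mean square of the change is at most $E[|\mathbf w_1|^2\mathbf 1\{1\in J(b_t)\}]\to0$, and the resulting sum is conditionally independent of $\varphi_n(b_t)$. Therefore

$$E[\varphi_n(b_t)\,\pi\{\gamma(t)\}\mid\mathcal X]=c\,E\{\pi_n(t)\mid\mathcal X\}+o_p(1).$$

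The error is bounded, so by dominated convergence its integral over $|t|\le N$ tends to zero in mean.

The integral of $\pi_n$ over $\mathbb R^{p+1}$ is exactly $\det\Lambda_m/\det\Lambda\le1$. Since $\Psi_n=O_p(1)$, the support of $\pi_n$ lies in $\{|t|\le N\}$ with probability arbitrarily close to one when $N$ is large. Combining (A.7) and (A.9), and letting $n\to\infty$ and then $N\to\infty$, we obtain

$$\limsup_{n\to\infty}E\big[c-E\{\varphi_n(\hat\beta_\tau)\mid\mathcal X\}\big]_+\le1-\frac{\det\Lambda_m}{\det\Lambda}+C_m\delta,$$

where $[\,\cdot\,]_+$ denotes the positive part, taken inside the outer expectation. Let $\delta\to0$ and then $m\to\infty$ to see that the left side is zero. The same argument for $1-\varphi_n$ bounds the deviation in the other direction. ∎

To prove Theorem 3, take

$$\varphi_n(b)=\mathbf 1\big[(nh)^{1/2}\{\hat a(b)-G_\tau(z)-B_h\}\le y\big].$$

This depends on the responses only through those in $J(b)$. Lemma 2 verifies the hypothesis of Lemma 3 with $c=\Phi(y/\Delta^{1/2})$, which proves (2.4). The oracle statement is Lemma 2 with $s=0$. Finally, if $nh^5=O(1)$, then $(nh)^{1/2}o(h^2)\to0$, so $B_h$ may be replaced by its leading term. ∎
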